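# The Price of the Certification Split in Selective Risk Control: A Tight $n^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint certificates for selected risk, acceptance and utility are computed on data held out from the construction of the candidate policies. We determine how much this split can cost. Suppose that an arbitrary distribution-free procedure learns and certifies a policy from $n$ samples, at acceptance floor $\pi$ and confidence $1-\delta$. Put $\gamma=\sqrt{\log(1/\delta)/(n\pi)}$. For $\gamma^2\le\varepsilon\le\gamma$, matching the procedure under the split protocol, to tolerance $\varepsilon$, takes $\Theta(n\gamma/\varepsilon)$ samples in the worst case. Bagging followed by an empirical-Bernstein test attains this bound on every task. The lower bound holds for grids of any size and for every conditionally valid test. With no tolerance, and under a mild condition on the task, the cost is $\Theta(n^{3/2}/\sqrt{\log(1/\delta)})$ at a fixed floor and $\Theta(n/\pi)$ when $n\asymp\log(1/\delta)/\pi$. The lower bounds hold for all $\delta\le1/10$. The upper bounds use randomised policies and polynomially small $\delta$.

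## 1 Introduction

An operator who deploys a predictor with a reject option wants three assurances: its answers are accurate, it answers often enough, and it is worth running. Yu and Liu [1] give a finite-sample certificate for the corresponding quantities
$$
R_{\rm sel}=\frac{\mathbb E[AL]}{\mathbb E[A]},\qquad p_{\rm acc}=\mathbb E[A],\qquad U_{\rm dep}=\mathbb E[Av-c(1-A)].
$$
Their protocol builds a grid of policies on training and tuning data, then certifies one member on a separate sample. Their Assumptions 6 and 7 forbid learning the policy from that sample.

A sharper concentration inequality or a better multiplicity correction would stay inside this protocol. We ask how far any such improvement can go, measured against procedures that are valid for every distribution but do not split. One might expect a factor of two in sample size, since the learner can be run on one half and checked on the other. The difficulty is that its output may satisfy the constraints by a margin too small for the second half to detect.

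We show that the loss can be polynomial, and we identify the exponent. At a fixed acceptance floor, splitting can raise the sample size from $n$ to about $n^{3/2}$, and at high confidence this many samples suffice. When $n\asymp\log(1/\delta)/\pi$, the scale of the sample-size condition $(\star)$ in [1], splitting can turn the floor dependence from $1/\pi$ into $1/\pi^2$.

The upper bound uses the fact that a valid procedure must also be valid at nearby distributions. Hence the average of several independent outputs has either small variance or a detectable margin. The lower bound uses a pairwise-comparison loss. The winner of two draws from a distribution does at least as well as a tie against that distribution, on average, and its variance is controlled by its mean advantage. A policy made of such winners can be certified without estimating its risk. Once the policy is frozen, a held-out test must guard against distributions chosen to beat it.

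**Contributions.**

1. **Universal conversion (Theorem 1(a)).** Every valid certifier is matched by a split certifier with a one-point grid. The cost does not depend on the policy class or the sample space.
2. **Matching lower bound (Theorem 1(b)).** At a fixed risk target, no split certifier improves on this cost by more than a constant factor in the worst case, uniformly in $n$, $\pi$, $\delta$ and $\varepsilon\in[\gamma^2,\gamma]$.
3. **Exact contracts (Theorem 6).** Without tolerance, we obtain tight rates at a fixed floor and at the scale of $(\star)$.

**Organisation.** Section 2 reviews earlier work. Section 3 defines the two kinds of certifier and gives the conversion. Section 4 contains the theorems and proofs, Section 5 discusses their scope, and Section 6 concludes.

## 2 Related Work

Table 1 lists earlier comparisons between split and unsplit inference.

*Table 1: Comparisons between split and unsplit procedures.*

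| Work | Procedures compared | Conclusion |
|---|---|---|
| Yu and Liu [1] | Their certifier, with and without leakage | Leakage breaks validity in an experiment |
| Fithian et al. [7]; Goeman and Solari [8] | Split, carved and unconditional tests | Inadmissibility |
| Foong et al. [11] | PAC-Bayes and test-set bounds | Limits of one proof technique; small-sample comparison |
| [12], [13] | Particular full-sample and held-out bounds | Factor two in an experiment; break-even conditions |
| **This paper** | All valid certifiers and all split certifiers | Tight polynomial gap |

### 2.1 Selective risk certification

Held-out guarantees for selected risk appear in Geifman and El-Yaniv [2] and in Learn then Test [3]. The closest work is [1], from which we take the three quantities, the protocol and the empirical-Bernstein test on $A(L-\alpha)$. Its lower bound concerns one Hoeffding construction. Liu et al. [4] prove upper and lower bounds for certification with a coverage floor under covariate shift. Cieślak and Czyżewski [5] study the cost of refuting that a menu contains a compliant rule, and separate plug-in audits from general ones. Both papers fix the candidate rules before the certification sample is drawn.

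### 2.2 Sample splitting and self-certified learning

The power lost by splitting has been studied since Cox [6]. Split tests are typically inadmissible [7, 8], and Rinaldo et al. [9] examine the resulting trade-off between inference and prediction. In learning theory, the same question appears as the comparison of test-set and training-set bounds [10–13].

### 2.3 Tools

We use bagging [14] on disjoint blocks, the Maurer–Pontil inequality [15], intersection–union testing [16], Paley's quadratic-residue matrices [17], and a contamination argument in the style of Bahadur and Savage [18]. The formula for the law of the winner of two draws is standard in the theory of tournaments; see Laslier and Laslier [19].

**Positioning.** We know of no earlier polynomial separation that holds against every split certifier, and no earlier conversion that matches one.

## 3 Problem, Setup, and Algorithm

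### 3.1 Problem and notation

Samples $(X,Y)$ are i.i.d. from an unknown law $P$. We write $Pf$ for the mean of $f$ and $\|f\|$ for its standard deviation under $P$.

A *task* consists of a sample space and a class of policies. A policy $h$ answers at $x$ with probability $A_h(x)$. When it answers, it has expected loss $L_h(x,y)\in[0,1]$ and expected value $v_h(x,y)\in[0,V]$. Abstention costs $c\ge0$, and we normalise $V+c=1$. The class is closed under finite mixtures, which average $A_h$, $A_hL_h$ and $A_hv_h$. We write $p(h)=PA_h$.

### 3.2 The three deployment constraints

A *contract* $(\alpha,\pi,u)$, with $\alpha,\pi\in(0,1)$, asks for $R_{\rm sel}\le\alpha$, $p_{\rm acc}\ge\pi$ and $U_{\rm dep}\ge u$. Its three *legs* are
$$
f^1_h=A_h(L_h-\alpha),\qquad f^2_h=\pi-A_h,\qquad f^3_h=u+c-A_h(v_h+c).
$$
A policy is *$\varepsilon$-compliant under $P$* if $Pf^j_h\le\varepsilon p(h)$ for $j=1,2,3$. Equivalently,
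$$
R_{\rm sel}\le\alpha+\varepsilon,\qquad p_{\rm acc}\ge\frac{\pi}{1+\varepsilon},\qquad U_{\rm dep}\ge u-\varepsilon p_{\rm acc}.
$$
The conversion uses only three properties of the legs:

- **(P1)** Each $f^j_h$ is averaged when policies are mixed.
- **(P2)** $|f^j_h-a_j|\le A_h$ for a constant $a_j$.
- **(P3)** $Pf^2_h\le0$ implies $p(h)\ge\pi$.

### 3.3 Split and unsplit protocols

A *certifier* is a possibly randomised map from a sample to a policy or INFEASIBLE. It is *$(\varepsilon,\delta)$-valid* if, for every $P$, it returns a policy that is not $\varepsilon$-compliant with probability at most $\delta$. It is *feasible at $P$* if it returns a policy with probability at least $1/2$. One certifier *matches* another if it is feasible wherever the other is.

A *split certifier* uses independent samples $D_{\rm fit}$ and $D_{\rm cert}$, of sizes $n_1$ and $n_2$. It builds a finite or countable grid of policies from $D_{\rm fit}$ and auxiliary randomness. It then returns a grid member or INFEASIBLE, by any rule that may use both samples. For a split certifier, *validity is required conditionally on $D_{\rm fit}$*, almost surely, for every $P$.

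This is the form of the guarantee in [1, Theorem 1], with $D_{\rm fit}=D_{\rm tr}\cup D_{\rm tune}$. The algorithm there is a $(0,\delta)$-valid split certifier once its output is required to satisfy $U_{\rm LCB}\ge u$.

### 3.4 Assumptions

Throughout, $n$ is the sample size of the certifier to be matched, and
$$
\ell=\log(1/\delta),\qquad \gamma=\sqrt{\frac{\ell}{n\pi}}.
$$
For a grid of bounded size, the two terms of the risk margin $\gamma_r$ in [1] have orders $\gamma$ and $\gamma^2$.

**Assumption 1 (for the lower bounds).** $\alpha\le1/2$, $\pi\le1/4$, $\delta\le1/10$, and $n$ is a multiple of $4$.

**Assumption 2 (fallible task; for exact contracts only).** We have $c>0$. There is an input $x_\bot$ at which every policy abstains, and a label $y_\bot$ against which every answer has loss $1$.

Neither $x_\bot$ nor $y_\bot$ needs to occur under the true distribution.

### 3.5 Algorithm

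**Algorithm 1 (bag, then test).** The input is a certifier $\mathcal C$ on $n$ samples, an integer $K\ge1$ and a tolerance $\varepsilon\in(0,1]$.

1. Run $\mathcal C$ independently on $6K$ disjoint blocks of $D_{\rm fit}$. If fewer than $K$ runs return a policy, return INFEASIBLE.
2. Let $h$ be the uniform mixture of the first $K$ returned policies.
3. For each leg, compute the mean $\bar z_j$ and unbiased variance $\hat\sigma_j^2$ of $z_j=f^j_h-\varepsilon A_h$ on $D_{\rm cert}$. Set
$$
{\rm EB}_j=\bar z_j+\sqrt{\frac{2\hat\sigma_j^2\log(2/\delta^2)}{n_2}}+\frac{7\log(2/\delta^2)}{n_2-1}.
$$
4. Return $h$ if all three ${\rm EB}_j\le0$. Otherwise return INFEASIBLE.

By (P2), $z_j$ takes values in an interval of length $3$. The Maurer–Pontil inequality [15, Theorem 4], rescaled to this range, states that for fixed $h$
$$
\Pr(Pz_j>{\rm EB}_j)\le\delta^2. \tag{1}
$$

## 4 Price of the Split and Regime Separation

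### 4.1 Main result

**Theorem 1 (Price of the split).** *There are absolute constants $C,c_0>0$ with the following properties.*

*(a) Let $\varepsilon\in(0,1]$ and $\delta\le(30K)^{-3}$. On every task, every $(0,\delta)$-valid certifier on $n$ samples is matched by Algorithm 1, which is an $(\varepsilon,\delta^2)$-valid split certifier, with*
$$
n_1=6Kn,\qquad n_2\le Cn\Big(1+\frac{\gamma^2}{\varepsilon}+\frac{\gamma^2}{K\varepsilon^2}\Big).
$$

*(b) Suppose Assumption 1 holds and $\gamma^2\le\varepsilon\le\alpha/5000$. There are a fallible task, a contract $(\alpha,\pi,u)$ and a $(0,\delta)$-valid certifier on $n$ samples such that every $(\varepsilon,\delta)$-valid split certifier matching it satisfies*
$$
n_1\ge c_0\frac{\alpha n}{\varepsilon}\qquad\text{or}\qquad n_1n_2\ge\Big(c_0\frac{\alpha n\gamma}{\varepsilon}\Big)^2.
$$
*In particular, $n_1+n_2\ge c_0\alpha n\gamma/\varepsilon$.*

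Take $K=\lceil\gamma/\varepsilon\rceil$ in (a). Under Assumption 1, for fixed $\alpha$, $\gamma^2\le\varepsilon\le\gamma\le\alpha/5000$ and $\delta\le(60\gamma/\varepsilon)^{-3}$, the worst-case cost of matching is therefore
$$
n_1+n_2=\Theta(n\gamma/\varepsilon).
$$
For comparison, testing a single output ($K=1$) gives $O(n\gamma^2/\varepsilon^2)$.

### 4.2 Change of measure

A *tilt* of $P$ is a function $b$ with $Pb=0$ and $|b|\le1/2$.

**Lemma 2.** *Let $b$ be a tilt and $Q=(1+b)P$. For every event $E$ determined by $M$ samples and independent auxiliary randomness,*
$$
P^M(E)\le\sqrt{Q^M(E)}\,\exp(M\,Pb^2).
$$

*Proof.* Since $1/(1+b)=1-b+b^2/(1+b)$,
$$
Q[(dP/dQ)^2]=P[1/(1+b)]\le1+2Pb^2.
$$
Apply the Cauchy–Schwarz inequality under $Q^M$. ∎

### 4.3 Variance-or-margin lemma

Fix a law $P$ at which the $(0,\delta)$-valid certifier $\mathcal C$ is feasible. Let $h_1,\dots,h_K$ be independent outputs of $\mathcal C$, each conditioned on being a policy, and let $h$ be their uniform mixture. Put $p=p(h)$ and $t=\sqrt{\ell/(6n)}$.

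**Lemma 3 (Variance or margin).** *With probability at least $1-8K\delta^{1/3}$, we have $p\ge\pi$, and each leg $f=f^j_h$ satisfies $Pf\le0$ and at least one of*
$$
\|f\|^2\le\frac{2p}{K},\qquad\qquad Pf\le-\min\Big\{\frac{\|f\|^2}{8},\frac{t\|f\|}{4}\Big\}.
$$

*Proof.* Let $b$ be a fixed tilt with $Pb^2\le t^2$. The certifier is valid under $(1+b)P$, and conditioning on an output at most doubles a probability. Lemma 2 gives
$$
\Pr\big(h_k\text{ is not }0\text{-compliant under }(1+b)P\big)\le2\sqrt\delta\,e^{\ell/6}=2\delta^{1/3}. \tag{2}
$$

We tilt each run in the direction of the others. Fix a leg, write $f_k=f^j_{h_k}$, and define
$$
f_{-k}=\frac1K\sum_{i\ne k}f_i,\qquad \lambda_k=\min\Big\{\frac14,\frac{t}{\|f_{-k}\|}\Big\},\qquad b_k=\lambda_k(f_{-k}-Pf_{-k}),
$$
with $t/0=\infty$. By (P2), $|b_k|\le1/2$. Also $Pb_k^2\le t^2$, and $b_k$ is independent of $h_k$. So (2) applies conditionally on the other runs.

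Take a union bound over the $3K$ pairs of run and leg, and over the $K$ runs with $b=0$. Outside an event of probability $8K\delta^{1/3}$, for all runs and legs,
$$
Pf_k\le0,\qquad Pf_k+\lambda_k\operatorname{Cov}_P(f_k,f_{-k})\le0.
$$
Then $Pf\le0$ by (P1), and $p\ge\pi$ by (P3). Interpolating between the two inequalities gives
$$
Pf_k+\lambda\operatorname{Cov}_P(f_k,f_{-k})\le0\qquad\text{for }0\le\lambda\le\lambda_k. \tag{3}
$$

By (P2), $\|f_k\|^2\le p(h_k)$, so $K^{-2}\sum_k\|f_k\|^2\le p/K$. Suppose $\|f\|^2>2p/K$. Then $\|f_{-k}\|\le\|f\|+\sqrt{p/K}\le2\|f\|$. Thus (3) holds for every $k$ with $\lambda=\min\{1/4,\,t/(2\|f\|)\}$. Averaging over $k$,
$$
Pf\le-\lambda\Big(\|f\|^2-\frac1{K^2}\sum_k\|f_k\|^2\Big)\le-\frac{\lambda\|f\|^2}{2}.
$$
This is the second alternative. ∎

### 4.4 Proof of Theorem 1(a)

**Validity.** Condition on steps 1 and 2. If $h$ is not $\varepsilon$-compliant, some fixed leg has $Pz_j>0$. By (1), that leg passes with probability at most $\delta^2$.

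**Feasibility.** Suppose $\mathcal C$ is feasible at $P$. Extend the runs to an infinite sequence, so that the first $K$ returned policies have the law used in Lemma 3. We exclude three events.

| Excluded event | Reason | Probability |
|---|---|---|
| Fewer than $K$ of the first $6K$ runs return a policy | Hoeffding | $\le e^{-(2K+1)^2/(3K)}<0.05$ |
| The conclusion of Lemma 3 fails | $\delta\le(30K)^{-3}$ | $<0.27$ |
| Some leg has $\bar z_j>Pz_j+\lVert z_j\rVert\sqrt{40/n_2}$ or $\hat\sigma_j^2>40\lVert z_j\rVert^2$ | Chebyshev, Markov | $\le0.15$ |

These probabilities sum to less than $1/2$. Put $\xi=22\sqrt{\ell/n_2}$, and choose the smallest $n_2$ for which
$$
\xi^2\le\min\Big\{\frac{t^2}{16},\ \frac{\varepsilon\pi}{8},\ \frac{K\varepsilon^2\pi}{32}\Big\}. \tag{4}
$$
This $n_2$ has the stated order.

Off the excluded events, use $\log(2/\delta^2)\le3\ell$ and $\|z_j\|\le\|f\|+\varepsilon\sqrt p$, where $f=f_h^j$. This gives
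$$
{\rm EB}_j\le Pz_j+\|z_j\|\xi+\xi^2\le\big(Pf+\|f\|\xi\big)-\varepsilon p+\varepsilon\sqrt p\,\xi+\xi^2 .
$$
Under the first alternative of Lemma 3, the bracket is at most $\xi\sqrt{2p/K}\le\varepsilon p/4$. Under the second, it is at most
$$
\max\big\{\|f\|\xi-\|f\|^2/8,\ \|f\|(\xi-t/4)\big\}\le2\xi^2\le\varepsilon p/4.
$$
By (4), we also have $\varepsilon\sqrt p\,\xi\le\varepsilon p/2$ and $\xi^2\le\varepsilon p/8$. Hence ${\rm EB}_j\le-\varepsilon p/8$ for each leg, and $h$ is returned. ∎

### 4.5 Two lemmas for the lower bound

The first lemma reduces the problem to finding one small tilt that defeats the whole grid.

**Lemma 4 (Defeating a grid).** *Let $\delta\le1/10$, and let $\{P_\theta\}$ be finitely supported laws. Consider an $(\varepsilon,\delta)$-valid split certifier that is feasible at every $P_\theta$. Draw $\theta$ from a prior and $D_{\rm fit}$ from $P_\theta^{n_1}$. Suppose that, for a set of $(\theta,D_{\rm fit})$ of probability at least $0.95$, there is a tilt $b$ of $P_\theta$ with $P_\theta b^2\le\chi$ such that almost surely no grid member is $\varepsilon$-compliant under $Q=(1+b)P_\theta$. Then $n_2\chi\ge0.15\,\ell$.*

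*Proof.* Fix such a pair $(\theta,D_{\rm fit})$. The realised $D_{\rm fit}$ has positive probability under $Q^{n_1}$, so conditional validity under $Q$ applies to it. If $D_{\rm cert}\sim Q^{n_2}$, a policy is therefore returned with probability at most $\delta$. By Lemma 2, the probability under $P_\theta^{n_2}$ is at most $\sqrt\delta\,e^{n_2\chi}$. Averaging gives $1/2\le0.05+\sqrt\delta\,e^{n_2\chi}$. Thus $n_2\chi\ge\ell/2-0.8\ge0.15\,\ell$. ∎

For the second lemma, let $T$ be a tournament on a finite set of moves. Thus $T(w,w)=0$, and $T(w,w')=-T(w',w)\in\{\pm1\}$ for $w\ne w'$, where $+1$ means that $w$ wins. For a law $\mu$ on moves, the *edge* of $w$ is $g(w)=\sum_{w'}T(w,w')\mu(w')$.

**Lemma 5 (Winners rarely lose).** *Let $\tau\ge0$. Draw a ${\rm Poisson}(25\tau)$ number of i.i.d. moves from $\mu$, pair them in order, and keep the winner of each pair (the first move in a tie). Let $\bar G$ be the average edge of the winners, with $\bar G=0$ if there is no pair. Then $\mathbb E e^{-\tau\bar G}\le1$.*

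*Proof.* A winner equals $w$ with probability
$$
\mu(w)^2+2\mu(w)\,\mu\{w':T(w,w')=1\}=\mu(w)(1+g(w)).
$$
Antisymmetry gives $\sum_w\mu(w)g(w)=0$. Put $\nu=\sum_w\mu(w)g(w)^2\le1$. The edge $G$ of a winner then satisfies
$$
\mathbb EG=\nu,\qquad \mathbb EG^2\le2\nu,\qquad |G|\le1.
$$
Hence, for $s\ge0$,
$$
\mathbb Ee^{-sG}\le1-s\nu+2\nu(e^s-1-s). \tag{5}
$$
For $s\le1/2$ we have $e^s-1-s\le0.6s^2$, so the right side is at most $e^{-0.4s\nu}$.

Let $M$ be the number of pairs. If $M\ge\max\{1,2\tau\}$, taking $s=\tau/M$ gives $\mathbb E[e^{-\tau\bar G}\mid M]\le e^{-0.4\tau\nu}$. The conditional expectation is $1$ when $M=0$. This settles the case $\tau\le1/2$.

Now let $\tau>1/2$. On $\{M\ge2\tau\}$, the conditional expectation is at most $e^{-0.2\nu}\le1-0.18\nu$. On $\{M<2\tau\}$, Jensen's inequality and (5) bound it by $1+2\nu e^\tau$. The latter event forces the Poisson count below $4\tau+1<6\tau$. By the Chernoff bound, its probability is at most $\exp(-\tau(19-6\log(25/6)))\le e^{-10\tau}$. Therefore
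$$
\mathbb Ee^{-\tau\bar G}\le1-0.18\nu(1-e^{-5})+2\nu e^{-4.5}\le1. \qquad∎
$$

### 4.6 Lower bound: proof of Theorem 1(b)

**The task.** Set
$$
r=\alpha-80\gamma^2\in[\alpha/2,1/2],\qquad \beta=\frac{700\varepsilon}{\alpha}<\frac16,\qquad J=\Big\lfloor\frac{n\pi}{10}\Big\rfloor.
$$
The hypotheses give $n\pi\ge10^4\ell$, so $J\ge n\pi/11$. Let $d$ be the largest odd power of $3$ with $d\le1/(2\beta)$. Then $d>1/(18\beta)$.

The moves are the elements of $\mathbb F_d$, and $T(w,w')$ is the quadratic character of $w-w'$. Since $d\equiv3\pmod4$, this is the Paley tournament [17]. It satisfies
$$
\sum_{w'}T(w,w')=0,\qquad \sum_{w'}T(w_1,w')T(w_2,w')=d\,\mathbf 1\{w_1=w_2\}-1. \tag{6}
$$

The inputs are $0,1,\dots,J$. An answer is a pair $(w,\kappa)$ consisting of a move and a *key* $\kappa\in[0,1]$. A label is either such a pair $(w',\kappa')$ or $\bot$. An answer *clashes* with a label if the label is $\bot$, or if $w=w'$ and $\kappa\ne\kappa'$. The loss is $1$ on a clash and $r(1-T(w,w'))$ otherwise. With the convention $T=0$ against $\bot$,
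$$
L-r=(1-r)\mathbf 1\{\text{clash}\}-rT(w,w'). \tag{7}
$$

All randomised policies that abstain at input $0$ are allowed. Take $v\equiv V=c=1/2$ and $u=\pi-c$, so that the utility and acceptance legs coincide. The task is fallible.

For an array of keys $\theta=(\theta(x,w))$, define $P_\theta$ as follows. With probability $1-4\pi$, the sample is $(0,\bot)$. Otherwise $X$ is uniform on $\{1,\dots,J\}$, $W$ is an independent uniform move, and $Y=(W,\theta(X,W))$.

**The unsplit certifier.**

1. Draw $N\sim{\rm Poisson}(n/4)$. Return INFEASIBLE if $N>n/2$.
2. At each input $x\ge1$, pair up the labels other than $\bot$ among the first $N$ samples. Store the winner of each pair together with its key.
3. Let $h$ give a uniformly chosen stored answer at each input that has one, and abstain elsewhere.
4. Return $h$ if, among the last $n/2$ samples, at least $n\pi$ are accepted and none clashes with an answer stored at its input. Otherwise return INFEASIBLE.

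**Validity.** Let $P$ be arbitrary. For the analysis, define $h$ also when $N>n/2$, by extending the first half with fresh samples.

Put $q_x=P(X=x,Y\ne\bot)$. Let $\bar G_x$ be the average edge of the winners at $x$, taken against the conditional law of the move there. The numbers of usable labels at different inputs are independent ${\rm Poisson}(nq_x/4)$ variables. Lemma 5 with $\tau=nq_x/100$ gives
$$
\mathbb E\exp\Big(-\frac n{100}\sum_{x\ge1}q_x\bar G_x\Big)\le1.
$$
Each of the following events therefore has probability at most $\delta/3$:

- $\sum_xq_x\bar G_x<-100\log(3/\delta)/n$, by Markov's inequality.
- Step 4 passes although the samples that clash with a stored answer have $P$-mass above $2\log(3/\delta)/n$, since all $n/2$ draws must miss that set.
- Step 4 passes although $p(h)<\pi$. By the Chernoff bound, this has probability at most $e^{-n\pi/6}$.

Outside these events, a returned policy has $p(h)\ge\pi$. By (7) and $\log(3/\delta)\le1.5\ell$,
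$$
P[A_h(L_h-r)]\le\frac{(2+100r)\log(3/\delta)}{n}\le\frac{78\ell}{n}\le80\gamma^2p(h).
$$
Thus $R_{\rm sel}\le\alpha$, and the certifier is $(0,\delta)$-valid.

**Feasibility.** Under $P_\theta$, a stored answer never clashes. The count at each input $x\ge1$ is Poisson with mean $n\pi/J\ge10$, so the input lacks a pair with probability at most $11e^{-10}$. By Markov's inequality, $p(h)\ge3\pi$ with probability at least $0.99$. Given this, step 4 fails with probability at most $e^{-n\pi/12}$. Step 1 fails with probability at most $e^{-n/12}$. The certifier is therefore feasible at every $P_\theta$.

**A tilt that defeats every grid.** Consider a matching $(\varepsilon,\delta)$-valid split certifier. If $n_1>dJ/(2560\pi)$, the first alternative of the theorem holds. Assume otherwise.

Draw the keys independently and uniformly from $[0,1]$. Let $S_x$ be the set of moves seen at $x$ in $D_{\rm fit}$. By Markov's inequality, with probability at least $0.95$,
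$$
\sum_{x\ge1}|S_x|\le80\pi n_1. \tag{8}
$$
Call $x$ *saturated* if $|S_x|>d/2$. On (8), the saturated inputs have total mass at most $(160\pi n_1/d)(4\pi/J)\le\pi/4$.

Given $D_{\rm fit}$ and the grid, the keys $\theta(x,w)$ with $w\notin S_x$ are still uniform. The answer distributions in the grid have countably many atoms in total. So, almost surely, no grid policy puts positive probability on an unseen move with its correct key.

At unsaturated inputs $x\ge1$, define
$$
b(x,w')=-\beta\sum_{w\in S_x}T(w,w'),
$$
and set $b=0$ elsewhere. Then $|b|\le\beta d/2\le1/4$. By (6), $b$ has mean zero at each input, so $Q=(1+b)P_\theta$ has the same input marginal as $P_\theta$. By (6) and (8),
$$
P_\theta b^2\le\frac{4\pi\beta^2}{J}\sum_x|S_x|\le\frac{3520\,\pi\beta^2n_1}{n}. \tag{9}
$$
At an unsaturated input, (6) also gives the edge of a move under $Q$:
$$
g_x(w)=-\beta\Big(\mathbf 1\{w\in S_x\}-\frac{|S_x|}{d}\Big).
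$$

We now use (7) to bound the conditional mean of $L-r$ under $Q$, for each answer that a grid policy can give.

- *Seen move, unsaturated input.* The edge is at most $-\beta/2$, so the mean is at least $r\beta/2$.
- *Unseen move, unsaturated input.* The edge is at most $\beta/2$. The key is wrong, so a clash has probability at least $3/(4d)\ge3\beta/2$. The mean is at least $3\beta/4-r\beta/2\ge r\beta/2$.
- *Saturated input.* Every edge is zero, so the mean is nonnegative.

An $\varepsilon$-compliant grid policy has acceptance $p\ge\pi/2$, and hence
$$
Q[A(L-r)]\ge\frac{r\beta}{2}\Big(p-\frac\pi4\Big)\ge\frac{\alpha\beta}{8}\,p=87.5\,\varepsilon p.
$$
But compliance also requires $Q[A(L-r)]\le(80\gamma^2+\varepsilon)p\le81\varepsilon p$. So no grid member is $\varepsilon$-compliant under $Q$. Lemma 4 and (9) give
$$
n_1n_2\ge\frac{0.15\,\ell n}{3520\,\pi\beta^2}=\frac{0.15}{3520}\Big(\frac{\alpha n\gamma}{700\,\varepsilon}\Big)^2,
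$$
which is the second alternative. The bound on $n_1+n_2$ follows from $\gamma\le1$ and $n_1+n_2\ge2\sqrt{n_1n_2}$. ∎

### 4.7 Exact contracts in two regimes

We now require the split certifier to deliver the original contract with no tolerance.

**Theorem 6 (Exact contracts).**

*(a) Suppose the task is fallible, $\gamma\le1$ and $\delta\le(30n)^{-6}$. Every $(0,\delta)$-valid certifier on $n$ samples is matched by a $(0,\delta)$-valid split certifier with*
$$
n_1+n_2\le C_{\alpha,c}\,\frac{n}{\gamma\pi}=C_{\alpha,c}\,\frac{n^{3/2}}{\sqrt{\pi\ell}}.
$$

*(b) Suppose Assumption 1 holds and $\gamma^2\le\alpha/5000$. On some fallible task, such matching requires $n_1+n_2\ge c_0\alpha n/\gamma$.*

*(c) Suppose Assumption 1 holds and $\gamma^2\le\alpha/100$. On some fallible task, such matching requires $n_1+n_2\ge n/(17\pi)$.*

For fixed $\alpha$ and $c=1/2$, the bounds agree in two regimes.

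| Regime | Without a split | With a split, worst case |
|---|---|---|
| Fixed floor $\pi$ | $n$ | $\Theta(n^{3/2}/\sqrt\ell)$ |
| Fixed $\gamma$, the scale of $(\star)$ | $\Theta(\ell/\pi)$ | $\Theta(\ell/\pi^2)$ |

*Proof of (a).* We show that a valid certifier on a fallible task always leaves a small margin. Put $\eta=\ell/(8n)\le1/8$. For any $P$, consider
$$
Q_1=(1-\eta)P+\eta\,\Delta_{(x_\bot,y_\bot)},\qquad Q_2=(1-\eta)P+\eta\,P_X\otimes\Delta_{y_\bot},
$$
where $\Delta$ denotes a point mass. As measures, $P^n\le(1-\eta)^{-n}Q_i^n\le\delta^{-1/7}Q_i^n$. So, outside $P^n$-probability $2\delta^{6/7}\le\sqrt\delta$, any returned policy is $0$-compliant under both laws.

Compliance under $Q_1$ gives $Pf^2_h\le-\eta p(h)$ and $Pf^3_h\le-\eta c\,p(h)$. Compliance under $Q_2$ gives $Pf^1_h\le-\eta(1-\alpha)p(h)$. Put $\varepsilon_0=\eta\min\{c,1-\alpha\}$. The certifier is then $(0,\sqrt\delta)$-valid for the legs
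$$
\tilde f^j_h=(f^j_h+\varepsilon_0A_h)/2,
$$
which satisfy (P1)–(P3).

Apply Theorem 1(a) to these legs, with confidence parameter $\sqrt\delta$, tolerance $\varepsilon_0/2$ and $K=\lceil1/(\gamma\pi)\rceil\le n$. Compliance at this tolerance is exact compliance with the original contract, and the resulting level is $\delta$. Since $\varepsilon_0$ is a constant multiple of $\gamma^2\pi$, the total sample size is
$$
O\Big(n\Big(K+\frac1\pi+\frac{1}{K\gamma^2\pi^2}\Big)\Big)=O\Big(\frac{n}{\gamma\pi}\Big). \qquad∎
$$

*Proof of (b).* Take $\varepsilon=\gamma^2$ in Theorem 1(b). ∎

*Proof of (c).* Here the binding constraint is the acceptance floor. Put $s=n/4$ and $J=\lfloor(s-3\ell)/\pi\rfloor$. The hypotheses give
$$
\ell\le s/200,\qquad s-4\ell\le\pi J\le s-3\ell,\qquad J\ge3s.
$$

**The task.** Inputs are $0,\dots,J$, labels lie in $[0,1]\cup\{\bot\}$, and the loss is zero–one. A *table* stores a predicted label in $[0,1]$ for at most $s$ nonzero inputs, and abstains elsewhere. Policies are finite mixtures of tables. The utility leg equals the acceptance leg, as before. Under $P_\theta$, $X$ is uniform on $\{1,\dots,J\}$ and $Y=\theta(X)$.

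**The unsplit certifier.** Store the first $s$ distinct inputs in the first half of the sample, each with its first label. Return this table if $s$ distinct inputs were found, no stored input is $0$, no stored label is $\bot$, and the table makes no error on the second half.

Under $P_\theta$, each draw is new with probability at least $2/3$ until the table is full. By Hoeffding's inequality, the table is returned with probability at least $1-e^{-s/9}$.

**Validity.** Let $P$ be arbitrary. We may assume that at least $s$ inputs have positive mass, since otherwise nothing is returned. Let $x_1,\dots,x_s$ be the first distinct inputs of an infinite sample, and let $p$ be their total mass. Define
$$
\rho_i=\frac{P(X=x_i)}{1-\sum_{j<i}P(X=x_j)},\qquad y_i=(J-i+1)\rho_i,\qquad \omega_i=\frac{J-s}{J-i}\in(0,1].
$$
Given nonzero $x_1,\dots,x_{i-1}$, exactly $J-i+1$ nonzero inputs remain. Hence $\mathbf 1\{x_i\ne0\}/y_i$ has conditional mean at most $1$. By Jensen's inequality, so does its $\omega_i$-th power. Apply Markov's inequality to the product of these powers. With probability at least $1-\delta/2$, either some $x_i=0$ or
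$$
\sum_i\omega_i\log y_i\ge-\log(2/\delta). \tag{10}
$$
Next,
$$
\frac{1-\rho_i}{1-1/(J-i+1)}=1-\frac{y_i-1}{J-i}\le\exp\Big(-\frac{\log y_i}{J-i}\Big).
$$
Multiply over $i$ and use $1-p=\prod_i(1-\rho_i)$. On (10),
$$
1-p\le\Big(1-\frac sJ\Big)\exp\Big(\frac{\log(2/\delta)}{J-s}\Big)\le1-\frac{s-2\log(2/\delta)}{J}\le1-\pi.
$$
Finally, a table with error mass above $3\ell/n$ passes the second half with probability at most $\delta/2$. So, outside probability $\delta$, a returned table has $p\ge\pi$ and $R_{\rm sel}\le3\gamma^2\le\alpha$.

**The split lower bound.** Suppose $n_1\le J/4$, and draw the $\theta(x)$ independently and uniformly. Let $S$ be the set of inputs in $D_{\rm fit}$. Almost surely, every grid policy errs whenever it answers outside $S$. Use the tilt
$$
b=\beta\Big(\frac{|S|}{J}-\mathbf 1_S\Big),\qquad \beta=\frac{20\ell}{s}\le\frac1{10},\qquad P_\theta b^2\le\frac{\beta^2n_1}{J}.
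$$
For a grid policy, put $a=\sum_xA(x)\le s$ and $a_S=\sum_{x\in S}A(x)$. The tilted law gives each nonzero input outside $S$ more mass than each input in $S$. So $R_{\rm sel}\le\alpha\le1/2$ forces $a_S\ge a/2$. The tilted acceptance $p$ then satisfies
$$
Jp=a\Big(1+\frac{\beta|S|}{J}\Big)-\beta a_S\le s\Big(1-\frac\beta4\Big)=s-5\ell<\pi J.
$$
No grid member is compliant. Since $s^2/\ell\ge J/(4\gamma^2)\ge50J$, Lemma 4 gives
$$
n_1n_2\ge\frac{0.15\,Js^2}{400\,\ell}\ge\frac{J^2}{64}.
$$
Thus $n_1+n_2\ge J/4$, which also holds if $n_1>J/4$. Finally, $J/4\ge n/(17\pi)$. ∎

## 5 Discussion

**What this means for the certificate of [1].** If a tolerance of order $\gamma$ is acceptable, the split costs only a constant factor. Between $\gamma$ and $\gamma^2$, the empirical-Bernstein test used in [1] attains the optimal worst-case rate once it is applied to a bagged policy. Larger grids and other tests cannot improve that rate. In the tournament family, every policy has selected risk at least $\alpha-80\gamma^2$. The unsplit certifier therefore succeeds at a margin of the order of the *second* term of $\gamma_r$.

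**Why variance adaptivity matters.** Averaging leaves the worst-case range of a leg unchanged. Its benefit in Lemma 3 appears through the variance, which a range-only bound does not see.

**Scope and limitations.** The results are worst-case over tasks and certifiers. The examples are artificial, and the constants in Theorem 1 are not optimised. We make no claim about the size of the effect on benchmark data.

The upper bounds need mixtures of policies, whereas [1] uses deterministic ones. The lower bounds cover both.

The upper bounds also need polynomially small $\delta$, because all $K$ runs must be compliant together. If the original certifier is available at every confidence level with sample size proportional to $\log(1/\delta)$, this costs only a logarithmic factor. For a certifier available only at one fixed $\delta$, we do not know whether Theorem 1(b) is tight.

For exact contracts outside the two regimes of Section 4.7, the worst-case factor lies between the orders $1/\gamma+1/\pi$ and $1/(\gamma\pi)$. We leave this gap open.

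## 6 Conclusion

Holding out the certification sample can cost a polynomial factor, whatever grid and test are used. At high confidence, the worst-case factor is $\Theta(\gamma/\varepsilon)$ for tolerances between $\gamma^2$ and $\gamma$, and bagging with an empirical-Bernstein test attains it. For exact contracts on fallible tasks, $n$ samples become $\Theta(n^{3/2}/\sqrt{\log(1/\delta)})$ at a fixed floor, and $\Theta(n/\pi)$ at the scale of condition $(\star)$.
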